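# A Hierarchy of Embedded Implications in Answer Set Programming over Finite Universes

Claude

*Autonomous unpublished manuscript*

## Abstract

The intuitionistic characterization of answer sets gives a meaning to implications embedded in clauses. We ask when a first-order sentence with such implications can be replaced, in every context and over every finite universe, by one simpler sentence. The *rank* of a sentence counts the quantifier blocks nested above an implication, negations excepted.

For all $d\ge1$ and $k\ge2$ we give a sentence of rank $d+1$, with predicates of arity at most $k$, that has no replacement of rank $d$. This holds even if the replacement uses implication-free subformulas of any quantifier depth, arbitrary built-in predicates, and auxiliary predicates of arity below $k$. Its implication-free subformulas may also contain cardinality bounds $N^{o(1)}$, where $N$ is the size of the universe. The result follows from a lower bound $2^{N^{\Omega(1)}}$ for ground theories of bounded depth.

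The restrictions on arity and counting are both sharp: the hierarchy collapses to programs with nested expressions if we allow auxiliary arity $k$, or cardinality bounds $O(N^\varepsilon)$ for any fixed $\varepsilon>0$.

## 1 Introduction

In Answer Set Programming (ASP) one writes rules with variables once, and then grounds them over whatever finite universe the data supply. Traditionally a rule contains a single implication, between its body and its head. Osorio, Navarro and Arrazola (2004) characterized answer sets by intuitionistic provability, and used this to give a meaning to arbitrary formulas. In support of the larger language they report an observation of Gelfond. To say that $r$ holds provided that all $p$'s are $q$'s, one writes

$$\forall x\,(p(x)\to q(x))\to r. \tag{$*$}$$

Without the inner implication there seems to be no way of saying this that works regardless of the context.

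Later results suggest that embedded implications are only a convenience. Every propositional theory is strongly equivalent to a program (Cabalar and Ferraris 2007), and new atoms make the translation polynomial (Cabalar, Pearce and Valverde 2005). These results, however, treat one ground theory at a time. We read Gelfond's observation as a question about *universal translations*: single sentences that can replace a given one over every finite universe and inside every larger program. Our answer is the following.

> *Each further level of quantified implication yields a sentence with no universal translation of a lower level. Implication-free subformulas of any depth, built-in predicates, and auxiliary predicates of smaller arity do not make up for the missing level.*

We also determine what does make up for it. Auxiliary predicates of full arity remove all embedded implications. So does counting up to $O(N^\varepsilon)$, whereas counting up to $N^{o(1)}$ in implication-free subformulas does not save even one level.

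The usual lower bounds for bounded-depth circuits do not apply directly. A translation may be much deeper than the sentence it translates, so a random restriction that simplifies the translation would also trivialize the sentence. Nor is it enough to observe that implication-free formulas are monotone, since counting is monotone too. Our main tool, Lemma 4.6, uses depth and monotonicity together. It turns monotone functions of bounded depth into shallow decision trees, while leaving many implications free to be true or false.

Section 2 gives the background and Section 3 defines translations. Section 4 presents the hierarchy theorem and the steps of its proof. Section 5 shows that its hypotheses are sharp. Section 6 draws some consequences, and Section 7 discusses related work. The proofs are in the appendix.

## 2 Background

### 2.1 Formulas and Programs

Ground formulas are built from atoms and $\bot$ by the binary connectives $\land,\lor,\to$ and the *long* connectives $\bigwedge,\bigvee$, which apply to any finite list. We write $\neg F$ for $F\to\bot$ and $\top$ for $\neg\bot$. The *size* and *depth* of a formula are the number of nodes and the height of its syntax tree. A *program* is a finite set of formulas, identified with its long conjunction.

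A formula is *nested*, or implication-free, if it is built by conjunctions and disjunctions from atoms, $\bot$ and negations $\neg F$. Here $F$ may be arbitrary, since under a negation $A\to B$ can be rewritten as $\neg A\lor B$. An *augmented program* consists of clauses $B\to A$ with $A$ and $B$ nested. A nested formula $A$ counts as the clause $\top\to A$.

**Definition 2.1.** A nested formula has *rank* $0$. For any other formula, take the largest rank of its immediate subformulas, and add $1$ if its main connective is long.

Thus an augmented program has rank at most $1$, however deep its heads and bodies are.

### 2.2 Answer Sets

We use the here-and-there presentation of the logic $\mathrm G_3$. An interpretation is a pair $(H,T)$ of sets of atoms with $H\subseteq T$. It satisfies an atom if the atom is in $H$, and it does not satisfy $\bot$. Conjunctions and disjunctions are treated as usual. Finally, $(H,T)\models A\to B$ if $T\models A\to B$ classically and, in addition, $(H,T)\models A$ implies $(H,T)\models B$.

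If $(H,T)\models F$ then $T\models F$. Also, $(H,T)\models\neg F$ iff $T\not\models F$. Hence, for fixed $T$, the truth value of a nested formula is monotone in $H$.

A set $T$ is an *answer set* of $P$ if $T\models P$ and there is no $H\subsetneq T$ with $(H,T)\models P$ (Pearce 1997). This agrees with the definition by intuitionistic provability (Osorio, Navarro and Arrazola 2005).

### 2.3 Formulas with Variables

Our first-order formulas have no function symbols, and a quantifier may bind a tuple of variables. The universe is $[N]=\{1,\dots,N\}$, with $N\ge2$. Predicates are *user*, *reserved* (that is, auxiliary) or *built-in*. A built-in predicate denotes a fixed relation on each $[N]$, which need not be computable. Nested formulas, augmented programs and rank are defined as above, with quantifiers in the role of long connectives. The clauses of a program are universally closed.

We also allow *cardinality formulas* $\exists^{\ge b(\bar y)}\bar x\,A$, where $A$ is nested and $b$ is a built-in function with values in $\mathbb N$. They count as nested formulas. A sentence *counts up to* $\kappa(N)$ if all its bounds on $[N]$ are at most $\kappa(N)$.

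The *grounding* $F[N]$ replaces quantifiers by long connectives, and built-in atoms by $\top$ or $\bot$. A cardinality formula with bound $b$ becomes the disjunction, over all sets of $b$ tuples, of the conjunction of the corresponding instances of $A$ (cf. Ferraris and Lifschitz 2005).

The depth of $F[N]$ is bounded independently of $N$, and its rank is at most that of $F$. If $F$ counts up to $\kappa(N)$, then $F[N]$ has size $N^{O(\kappa(N)+1)}$.

### 2.4 Circuits

A *circuit* is a tree of AND and OR gates of unbounded fan-in, with classical literals or constants at the leaves. Its size is its number of nodes. We write $\mathrm{DT}(\varphi)$ for the least depth of a decision tree computing $\varphi$. A *$\pi$-random restriction* treats the variables independently: each is left free with probability $\pi$, and otherwise receives a uniformly random value. Logarithms are to base 2.

The lower bound uses two known theorems.

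**Theorem 2.1** (Rossman 2019; Harsha, Molli and Shankar 2023, Theorem 1.1). *For every $D$ there is $K_D\ge1$ with the following property. If $\varphi$ has a circuit of depth at most $D$ and size at most $s$, where $s\ge2$, and $\rho$ is a $\pi$-random restriction, then for every integer $t\ge1$,*

$$\Pr[\mathrm{DT}(\varphi|_\rho)\ge t]\le(\pi\lambda)^t,\qquad\text{where }\lambda=K_D(\log s)^D. \tag{1}$$

Let $\mathrm{Nor}_{0,m}$ be a single variable, and let $\mathrm{Nor}_{h+1,m}$ be the negated disjunction of $m$ copies of $\mathrm{Nor}_{h,m}$ on disjoint variables. Up to negating the variables, $\mathrm{Nor}_{h,m}$ is the alternating AND–OR tree of height $h$ and fan-in $m$.

**Theorem 2.2** (Håstad 1987, Chapter 6). *For every $h\ge2$ there is $\eta>0$ such that, for all large $m$, neither $\mathrm{Nor}_{h,m}$ nor its complement has a circuit with $h$ layers of gates, size at most $2^{m^\eta}$, and fan-in at most $m^\eta$ in the bottom layer.*

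Håstad's tree has smaller fan-ins at the top and the bottom. It is obtained from $\mathrm{Nor}_{h,m}$ or its complement by fixing and negating variables.

## 3 Equivalence Notions

Two programs are *strongly equivalent* if they have the same answer sets after any program is added to both. This holds iff they are equivalent in $\mathrm G_3$ (Lifschitz, Pearce and Valverde 2001). To allow auxiliary atoms we follow Osorio et al. (2004), and divide the atoms into user atoms $\mathcal L_U$ and reserved atoms $\mathcal L_R$.

**Definition 3.1.** Let $P$ be a program over $\mathcal L_U$. A program $P'$ is a *strong conservative extension* of $P$ if, for every program $Q$ over $\mathcal L_U$, the answer sets of $P\cup Q$ are exactly the intersections with $\mathcal L_U$ of the answer sets of $P'\cup Q$.

We do not require the correspondence to be one-to-one. Without reserved atoms this notion is strong equivalence.

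**Definition 3.2.** Let $F$ be a sentence without reserved predicates. A sentence $F'$ is a *universal translation* of $F$ if $F'[N]$ is a strong conservative extension of $F[N]$ for every $N\ge2$.

The next lemma says that reserved atoms act as existentially quantified bits. It is the only place where the lower bound uses a context $Q$, and it needs only disjunctive contexts without negation.

**Lemma 3.1.** *Let $P'$ be a strong conservative extension of $P$, and let $T\subseteq\mathcal L_U$ be a classical model of $P$. There is $T'\subseteq\mathcal L_R$ such that, for every $H\subsetneq T$,*

$$(H,T)\models P\quad\text{iff}\quad(H\cup H',T\cup T')\models P'\ \text{ for some }H'\subseteq T'.$$

## 4 The Hierarchy of Embedded Implications

Fix $k\ge2$ and a tuple $\bar y$ of $k-1$ variables. We use user predicates $p,q$ of arity $k$, a binary $e$, a unary $\mathit{root}$ and a nullary $r$. Iterating the pattern of $(*)$, put

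$$\begin{aligned}
A_1(\bar y,v)&=\forall u\,\big(e(v,u)\land p(\bar y,u)\to q(\bar y,u)\big),\\
A_{j+1}(\bar y,v)&=\forall u\,\big(e(v,u)\land A_j(\bar y,u)\to r\big),\\
E_d&=\forall\bar y\,v\,\big(\mathit{root}(v)\land A_d(\bar y,v)\to r\big).
\end{aligned}$$

The sentence $E_d$ has rank $d+1$. Its grounding has polynomial size, bounded depth and $O(N^k)$ atoms. The first of these sentences, $E_1$, is just $(*)$ with parameters. The following is our main result.

**Theorem 4.1.** *For all $d\ge1$, $k\ge2$, $D\ge1$ and $\varepsilon>0$ there is $\delta>0$ such that the following holds for all large $N$. Every strong conservative extension of $E_d[N]$ with rank at most $d$, depth at most $D$ and at most $N^{k-\varepsilon}$ reserved atoms has size greater than $2^{N^\delta}$.*

**Corollary 4.2.** *For $d\ge1$ and $k\ge2$, the sentence $E_d$ has no universal translation that has rank at most $d$, uses only reserved predicates of arity less than $k$, and counts up to $N^{o(1)}$. Whatever its built-in predicates, every such candidate fails on all sufficiently large universes.*

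We now describe the proof as a chain of lemmas.

A *slot* is a pair of atoms $p(\bar y,u),q(\bar y,u)$. We give it value $0$ if neither atom is in $H$, value $1$ if only the first is, and value $2$ if both are. The fourth possibility is not used. When both atoms are in $T$, the implication from the first to the second fails exactly at the middle value.

The *bits* of $x\in\{0,1,2\}^I$ are the truth values of $x_i\ge1$ and $x_i\ge2$. A circuit for a function of $x$ is a circuit in these bits. Monotonicity refers to the coordinatewise order.

Let $I$ consist of $m^d$ *blocks* of $m^4$ slots each. Put $n=|I|=m^{d+4}$ and $X=\{0,1,2\}^I$. A block is *clean* if none of its slots has value $1$. Define $f_{d,m}:X\to\{0,1\}$ by

$$f_{d,m}(x)=\mathrm{Nor}_{d,m}(c_1,\dots,c_{m^d}),\qquad c_j=1\text{ iff block }j\text{ is clean}.$$

The first step finds many independent copies of this function inside $E_d[N]$.

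**Lemma 4.3.** *Let $m\ge2$, $N\ge2n$ and $M=N^{k-1}\lfloor N/(2n)\rfloor$. There are a classical model $T$ of $E_d[N]$ and sets $H(\mathbf x)\subsetneq T$, for $\mathbf x=(x^1,\dots,x^M)\in X^M$, such that:*

1. *the membership of each atom in $H(\mathbf x)$ is either constant or given by one bit of $\mathbf x$;*
2. *$(H(\mathbf x),T)\models E_d[N]$ iff $f_{d,m}(x^i)=1$ for all $i\le M$.*

Next we express rank in terms of circuits. A *$\Sigma_h$-tree* has $h$ alternating layers of OR and AND gates, with an OR at the root. Each gate has at least one input, and the leaves are labelled by Boolean-valued functions. A *$\Pi_h$-tree* has an AND at the root instead.

**Lemma 4.4.** *For all $d,D$ there is $c$ with the following property. Let $F$ be a ground formula of depth at most $D$ and size at most $s$, where $s\ge2$. Fix $T$, and regard truth at $(H,T)$ as a function of $H$.*

1. *$F$ has a circuit of depth at most $D$ and size at most $s$.*
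2. *If $F$ has rank at most $d$, it is computed by a $\Sigma_{d+1}$-tree with at most $s^c$ leaves. Each leaf is a Boolean function of at most $c$ nested subformulas of $F$.*

The third step removes the reserved atoms. Suppose that the copies greatly outnumber them. Then a translation of bounded depth cannot make real use of reserved atoms for every copy. A *section* of a function on $X^M$ is a function on $X$ obtained by fixing all arguments but one.

**Lemma 4.5.** *For every $D$ there is $K$ with the following property. Let $X=\{0,1,2\}^n$, $f:X\to\{0,1\}$, $a\in\mathbb N$ and $M>K(a+1)n^{D+2}$. Suppose that $f(x^1)\land\dots\land f(x^M)$ is a disjunction of at most $2^a$ functions $C_\alpha$, each with a circuit of depth at most $D$ and size at most $2^n$. Then $f$ is a disjunction of at most $4n$ sections of the functions $C_\alpha$.*

The central step simplifies the nested subformulas. For a point $y$ and a set $Z$ of slots, let $y^Z$ be the result of setting the slots in $Z$ to $1$.

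**Lemma 4.6.** *Let $w\ge1$ and $m\ge2\max\{K_Dw^D,(w+2)^2\}$ be integers. Let $I$ be a set of at most $2^w$ slots, partitioned into blocks of size $m^4$. Let $\mathcal G$ be a set of at most $2^w$ monotone functions $\{0,1,2\}^I\to\{0,1\}$, each with a circuit of depth at most $D$ and size at most $2^w$. Then there are $y\in\{0,2\}^I$ and $R\subseteq I$ such that:*

1. *$R$ contains exactly $m$ slots of each block;*
2. *for every $g\in\mathcal G$, the function $Z\mapsto g(y^Z)$ on subsets of $R$ has a decision tree of depth at most $(w+2)^3$.*

At $y^Z$ a block is clean iff it misses $Z$. So this restriction simplifies every function in $\mathcal G$, but turns $f_{d,m}$ into the full tree $\mathrm{Nor}_{d+1,m}$.

**Example 4.1.** Write $p_1,q_1$ for the bits of the first slot, and consider

$$g=p_1\land(q_1\lor g'),$$

where $g'$ is a complicated monotone function of the other slots. On $\{0,2\}^I$ the function $g$ only tests whether $x_1=2$. Once $x_1=1$, it becomes $g'$.

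It is therefore not enough to simplify $g$ on $\{0,2\}^I$. The proof also simplifies every function obtained by setting a few slots to $1$. Each of these may reveal further relevant slots, and a second random choice prevents this from going on for long. All other slots are handled by monotonicity, because $1$ lies between $0$ and $2$.

Together with Theorem 2.2, the lemma gives the last link of the chain.

**Proposition 4.7.** *Fix $d,c,D\ge1$. There is no infinite set of values of $m$ for which $f_{d,m}$ is computed by a $\Sigma_{d+1}$-tree with $2^{m^{o(1)}}$ leaves, where each leaf is a Boolean function of at most $c$ monotone functions having circuits of depth at most $D$ and size $2^{m^{o(1)}}$.*

A small translation of $E_d[N]$ would give such a tree, by Lemmas 3.1, 4.3, 4.4 and 4.5. This is how Theorem 4.1 is proved.

## 5 Removing Embedded Implications

Neither the restriction on arity nor the restriction on counting can be dropped from Corollary 4.2.

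**Theorem 5.1.** *Let $F$ be a sentence of any rank, without reserved predicates or cardinality formulas, whose user predicates have arity at most $k$.*

1. *$F$ has a universal translation that is an augmented program, has no cardinality formulas, and uses reserved predicates of arity at most $k$.*
2. *For every $\varepsilon>0$, $F$ has a universal translation that is an augmented program with built-in predicates, has no reserved predicates, and counts up to $O(N^\varepsilon)$.*

Both parts adapt known devices for expressing, by a nested formula, that an atom is missing from $H$. The first uses saturation (Eiter and Gottlob 1995). The second uses the pseudo-complements of Berkowitz (1982) and the sorting method of Leighton (1985).

**Example 5.1.** Over $[N]$, the sentence $(*)$ is strongly equivalent to the clauses

$$\neg\exists x\,(p(x)\land\neg q(x))\ \land\ \exists^{\ge j}x\,(p(x)\land q(x))\ \to\ r\lor\exists^{\ge j+1}x\,p(x),\qquad0\le j\le N.$$

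The first conjunct checks that all $p$'s are $q$'s in $T$. The same inclusion holds in $H$ iff, for some $j$, at least $j$ elements satisfy both predicates and at most $j$ satisfy $p$.

After grounding, part 1 shows that $N^{k-\varepsilon}$ cannot be replaced by $O(N^k)$ in Theorem 4.1. Part 2 shows that $\delta$ must tend to $0$ as $D$ grows.

## 6 Applications and Consequences

### 6.1 Gelfond's Sentence

The sentence $(*)$ has rank $1$, so Theorem 4.1 does not cover it. Lemma 4.6 applies to it directly.

**Proposition 6.1.** *For every $D$ there is $\delta>0$ such that, for all large $N$, every augmented program of depth at most $D$ that is strongly equivalent to the grounding of $(*)$ over $[N]$ has size greater than $2^{N^\delta}$.*

Hence $(*)$ has no universal translation into an augmented program that counts up to $N^{o(1)}$ and has no reserved predicates. In this sense Gelfond's observation is correct.

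### 6.2 Other Logics and Min-Answer Sets

In classical logic every $F$ is equivalent to $\neg\neg F$, which has rank $0$. No other intermediate logic collapses the hierarchy. Nor does the semantics of *min-answer sets*, the answer sets that are also minimal classical models.

**Corollary 6.2.** *Let $d\ge1$, and let $F$ be a sentence of rank at most $d$ that has no reserved predicates and counts up to $N^{o(1)}$. For all large $N$, the formulas $F[N]$ and $E_d[N]$ are not equivalent in any non-classical intermediate logic. They are also not strongly equivalent with respect to min-answer sets.*

## 7 Conclusions and Related Work

Over finite universes, and under replacement in every context, embedded implications form a strict hierarchy. It survives auxiliary predicates of smaller arity and counting up to $N^{o(1)}$. It collapses with auxiliary predicates of full arity, or with counting up to any fixed power of $N$.

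The closest earlier lower bound that we know is due to Cabalar, Pearce and Valverde (2005). They exclude polynomial translations into programs without nested expressions and without new atoms. Theorem 4.1 allows nested expressions of any fixed depth, almost as many new atoms as old ones, and all but one of the levels of implication.

Shen and Zhao (2014) use bounded-depth circuit lower bounds to compare non-disjunctive programs with classical formulas. Zhang and Zhang (2013) bound the auxiliary arity needed to translate disjunctive programs into normal ones. Bounding arity through the number of bits that a shallow circuit may guess goes back to Ajtai (1983).

Proposition 4.7 extends Håstad's depth hierarchy to circuits that may consult monotone functions of any fixed depth. Related work on monotonicity in bounded depth separates monotone functions from monotone circuits (Ajtai and Gurevich 1987; Cavalar and Oliveira 2023), limits the number of negation gates (Santha and Wilson 1993), or studies decision trees with monotone queries (Amireddy, Jayasurya and Sarma 2023).

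Our proof depends on the presence of a context. We do not know whether the hierarchy remains strict under ordinary equivalence, where only the answer sets themselves must be preserved.

## Appendix: Proofs

### A.1 Basic Results

For a Boolean function $\varphi$ of uniformly random bits, let $\mathrm{Inf}_j(\varphi)$ be the probability that flipping bit $j$ changes its value. Put $\mathrm{Inf}(\varphi)=\sum_j\mathrm{Inf}_j(\varphi)$. If $\varphi$ has mean $\mu$, the Poincaré inequality states that $4\mu(1-\mu)\le\mathrm{Inf}(\varphi)$ (O'Donnell 2014, Chapter 2).

We need a version of the average sensitivity bound of Boppana (1997) for functions of small mean.

**Lemma A.1.** *Suppose that $\varphi$ satisfies the inequality in (1) for some $\lambda\ge1$ and all $\pi,t$. If its mean is $\mu\ge2^{-a}$, with $a\in\mathbb N$, then $\mathrm{Inf}(\varphi)\le8\lambda(a+1)\mu$.*

*Proof.* Take a $\pi$-random restriction $\rho$ with $\pi=1/(2\lambda)$. Let $\Delta=\mathrm{DT}(\varphi|_\rho)$, and let $\mu_\rho$ be the mean of $\varphi|_\rho$. Then $\mathbb E\,\mu_\rho=\mu$ and $\mathbb E\,\mathrm{Inf}(\varphi|_\rho)=\pi\,\mathrm{Inf}(\varphi)$.

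At any input of $\varphi|_\rho$, at most $\Delta$ single flips change the value. Counting these flips at the accepted inputs gives $\mathrm{Inf}(\varphi|_\rho)\le2\Delta\mu_\rho$. Separating the cases $\Delta\le a$ and $\Delta>a$, we obtain

$$\pi\,\mathrm{Inf}(\varphi)\le2a\mu+2\sum_{t>a}t2^{-t}=2a\mu+2(a+2)2^{-a}\le4(a+1)\mu.\qquad\square$$

### A.2 Proofs about Equivalence

*Proof of Lemma 3.1.* For a family $\mathcal H$ of proper subsets of $T$, let $Q(\mathcal H)$ consist of the clauses

$$\bigwedge S\to\bigvee(T\setminus S)\qquad(S\subsetneq T,\ S\notin\mathcal H).$$

The pair $(H,T)$ violates the clause for $S$ iff $H=S$. Hence $(H,T)\models Q(\mathcal H)$ iff $H\in\mathcal H\cup\{T\}$.

Let $\mathcal H_0=\{H\subsetneq T:(H,T)\not\models P\}$. Then $T$ is an answer set of $P\cup Q(\mathcal H_0)$. Choose $T'\subseteq\mathcal L_R$ such that $T\cup T'$ is an answer set of $P'\cup Q(\mathcal H_0)$. It follows that:

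- (a) $T\cup T'\models P'$;
- (b) $(T\cup H',T\cup T')\not\models P'$ for every $H'\subsetneq T'$;
- (c) $(H\cup H',T\cup T')\not\models P'$ for every $H\in\mathcal H_0$ and $H'\subseteq T'$.

Statement (c) gives the implication from right to left.

Conversely, let $H\subsetneq T$ and $(H,T)\models P$. Then $T$ is not an answer set of $P\cup Q(\{H\})$, so $T\cup T'$ is not an answer set of $P'\cup Q(\{H\})$. By (a) it is a classical model of that program. The program therefore has a model $(S,T\cup T')$ with $S\subsetneq T\cup T'$. The user part of $S$ is $H$ or $T$, and (b) excludes $T$. $\square$

### A.3 Proofs about the Hierarchy

*Proof of Lemma 4.3.* Consider a forest of $m$ trees of height $d$. Nodes of height $1$ have $m^4$ children, and higher nodes have $m$ children. The forest has $m^d$ nodes of height $1$, $n$ leaves, and at most $2n$ nodes in all.

Place $\lfloor N/(2n)\rfloor$ disjoint copies of this forest in $[N]$. Let $T$ consist of $r$, the atoms $e(v,u)$ for the edges, the atoms $\mathit{root}(v)$ for the roots, and all atoms $p(\bar y,u),q(\bar y,u)$ with $u$ a leaf.

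There are $M$ pairs consisting of a value of $\bar y$ and a forest. Each pair has its own $n$ slots, divided into blocks by the parents of the leaves. Let $H(\mathbf x)$ contain the edge and root atoms, omit $r$, and give the slots of the $i$-th pair the values $x^i$. This satisfies part 1.

Every ground implication in $E_d[N]$ is true in $T$. So these implications are evaluated classically in $H(\mathbf x)$, where $r$ is false. For $v$ of height $1$, the formula $A_1(\bar y,v)$ says that the block below $v$ is clean. For $v$ of height $j+1$, the formula $A_{j+1}(\bar y,v)$ says that $A_j$ fails at every child. Finally, $E_d$ says that, for each $\bar y$ and each forest, $A_d$ fails at all $m$ roots. This is part 2. $\square$

*Proof of Lemma 4.4.* With $T$ fixed, an implication $A\to B$ is either constantly false or the classical implication between the values of $A$ and $B$. Pushing the resulting classical negations to the leaves gives part 1.

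For part 2, note first that two $\Sigma_h$-trees, or two $\Pi_h$-trees, can be combined by $\circ\in\{\land,\lor\}$ into a tree of the same kind. It suffices to apply, layer by layer, the identities

$$\Big(\bigvee_i a_i\Big)\circ\Big(\bigvee_j b_j\Big)=\bigvee_{i,j}(a_i\circ b_j),\qquad\Big(\bigwedge_i a_i\Big)\circ\Big(\bigwedge_j b_j\Big)=\bigwedge_{i,j}(a_i\circ b_j).$$

The numbers of leaves multiply, and each new leaf combines two old ones.

We show by induction on $d\ge0$ that $F$ has both a $\Sigma_{d+1}$-tree and a $\Pi_{d+1}$-tree of the required form. Descend from the root of $F$ through binary connectives, stopping at nested subformulas and at long connectives. The value of $F$ is a Boolean function of the at most $2^D$ subformulas reached.

Each nested one is a single leaf. Any other is a long connective applied to at most $s$ formulas of rank at most $d-1$, which can happen only if $d\ge1$. By induction and merging roots, it has a $\Sigma_d$-tree or a $\Pi_d$-tree with $s^{O(1)}$ leaves.

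By adding gates of fan-in one, each of these functions and its complement can be written both as a $\Sigma_{d+1}$-tree and as a $\Pi_{d+1}$-tree. A bounded number of the combinations above now gives the trees for $F$. $\square$

*Proof of Lemma 4.5.* Every section of every $C_\alpha$ implies $f$. We claim that, for every nonempty $Y\subseteq f^{-1}(1)$, some section accepts at least a quarter of $Y$. The lemma follows by applying the claim repeatedly to the points not yet accepted, since $3^n(3/4)^{4n}<1$.

Choose $Y_0\subseteq Y$ with $|Y_0|=2^b\ge|Y|/2$, and identify $Y_0$ with $\{0,1\}^b$. Here $b\le2n$. Every point of $Y_0^M$ is accepted by some $C_\alpha$, so one $C_\alpha$ accepts a fraction $\mu\ge2^{-a}$ of these points. Let $\varphi:\{0,1\}^{bM}\to\{0,1\}$ be its restriction to $Y_0^M$.

Each leaf of the circuit for $C_\alpha$ is now a function of one group of $b$ bits. Writing these functions in disjunctive normal form gives a circuit for $\varphi$ of depth at most $D+2$ and size at most $2^{6n}$. By Theorem 2.1 and Lemma A.1,

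$$\mathrm{Inf}(\varphi)\le8\lambda(a+1)\mu,\qquad\lambda=K_{D+2}(6n)^{D+2}.$$

Take $K=4K_{D+2}6^{D+2}$, so that $M>4\lambda(a+1)$.

Let $\mu_i$ be the mean of $\varphi$ over the $i$-th group of bits, regarded as a function of the other groups. Then $\mathbb E\,\mu_i=\mu$. Applying the Poincaré inequality within each group gives

$$\sum_{i=1}^M\mathbb E[\mu_i(1-\mu_i)]\le\tfrac14\mathrm{Inf}(\varphi)\le2\lambda(a+1)\mu<\frac{M\mu}{2}.$$

If every $\mu_i$ were everywhere at most $1/2$, each summand would be at least $\mu/2$. Hence $\mu_i>1/2$ for some $i$ and some values of the other groups. The corresponding section of $C_\alpha$ accepts more than half of $Y_0$, which proves the claim. $\square$

*Proof of Lemma 4.6.* Put $\ell=w+2$ and $t=w(\ell+1)+2=(w+1)(w+2)$. Then $m\ge2t$.

For $g\in\mathcal G$ and $S\subseteq I$ with $|S|<\ell$, define $g_S(u)=g(u^S)$ for $u\in\{0,2\}^I$. Regard $\{0,2\}^I$ as a Boolean cube. A circuit for $g_S$ is obtained from one for $g$ by fixing the bits of the slots in $S$ and identifying the two bits of every other slot. This increases neither depth nor size. There are at most $2^w|I|^\ell\le2^{w(\ell+1)}$ pairs $(g,S)$.

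*The first random choice.* Let $\rho$ be a $(1/m)$-random restriction of this cube, and let $R_1$ be its set of free slots. Let $y$ extend $\rho$ by the value $0$ on $R_1$. By Theorem 2.1,

$$\Pr[\mathrm{DT}(g_S|_\rho)\ge t]\le2^{-t}.$$

So, except with probability at most $1/4$, every $g_S|_\rho$ has a decision tree of depth less than $t$. In that case fix such trees. Since $g_S$ does not depend on the slots in $S$, we may assume that its tree queries only slots in $R_1\setminus S$. Let $J(g,S)$ be the set of slots that this tree queries on input $y$. Thus $|J(g,S)|<t$.

We claim that

$$S\subseteq Z\subseteq R_1\ \text{ and }\ Z\cap J(g,S)=\emptyset\quad\text{imply}\quad g(y^Z)=g(y^S). \tag{2}$$

Indeed, let $u$ be obtained from $y$ by setting the slots in $Z\setminus S$ to $2$. Both $u$ and $y$ extend $\rho$, and they agree on $J(g,S)$. They follow the same path in the tree, so $g(u^S)=g(y^S)$. Since $y^S\le y^Z\le u^S$, monotonicity gives (2).

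*The second random choice.* Form $R_2$ by keeping each element of $R_1$ independently with probability $1/m$. A *$g$-chain* of length $j\le\ell$ is a sequence $i_1,\dots,i_j$ such that

$$i_{h+1}\in J(g,\{i_1,\dots,i_h\})\qquad(0\le h<j).$$

Its entries are distinct, and each $g$ has at most $t^\ell$ chains of length $\ell$. The chains are determined before $R_2$ is chosen. Hence the probability that $R_2$ contains a chain of length $\ell$, for some $g$, is at most

$$2^w(t/m)^\ell\le2^{w-\ell}=1/4.$$

Over the two choices together, the slots belong to $R_2$ independently, each with probability $m^{-2}$. A block therefore keeps $m^2$ slots on average. By the Chernoff bound, it keeps fewer than $m$ with probability at most $\exp(-m^2/8)$. Since $m^2/8\ge w+2$, the probability that this happens in some block is at most $2^w\exp(-w-2)<1/4$.

Fix choices for which none of the three failures occurs. Let $R\subseteq R_2$ contain exactly $m$ slots of each block.

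*The decision tree.* Given $g$ and $Z\subseteq R$, start with $S=\emptyset$ and repeat the following round. Query which slots of $J(g,S)\cap R$ belong to $Z$. If none does, output $g(y^S)$, which is correct by (2). Otherwise add the first such slot to $S$.

The added slots form a $g$-chain inside $R_2$, so there are never $\ell$ of them. The procedure thus stops within $\ell$ rounds, after at most $\ell t\le(w+2)^3$ queries. $\square$

*Proof of Proposition 4.7.* Suppose that such trees exist, and let $\mathcal G$ be the set of monotone functions used in the tree for $m$. Choose an integer $w=m^{o(1)}$ such that $2^w$ bounds $n$, $|\mathcal G|$ and the sizes of the circuits for $\mathcal G$. For large $m$, Lemma 4.6 applies and gives $y$ and $R$.

Since $y$ has no slot of value $1$, a block is clean at $y^Z$ iff none of its $m$ slots in $R$ belongs to $Z$. Hence $Z\mapsto f_{d,m}(y^Z)$ is $\mathrm{Nor}_{d+1,m}$. This function therefore has a $\Sigma_{d+1}$-tree with $2^{m^{o(1)}}$ leaves, each of decision tree depth at most $v=c(w+2)^3=m^{o(1)}$.

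The complement of $\mathrm{Nor}_{d+2,m}$ is a disjunction of $m$ copies of $\mathrm{Nor}_{d+1,m}$. By merging roots, it too has such a $\Sigma_{d+1}$-tree.

Each leaf has both a disjunctive and a conjunctive normal form with at most $2^v$ terms or clauses, each of at most $v$ literals. Use the form whose outer gate matches the lowest layer of the tree, and merge it into that layer. The result is a circuit with $d+2$ layers, size $2^{m^{o(1)}}$ and bottom fan-in $m^{o(1)}$. This contradicts Theorem 2.2. $\square$

*Proof of Theorem 4.1.* We may assume $\varepsilon\le1$. If no $\delta$ works, there is an infinite sequence of values of $N$ with strong conservative extensions $P'$ that obey the stated bounds and have size at most $s=2^{N^{o(1)}}$. Along this sequence put

$$\gamma=\frac{\varepsilon}{2(d+4)(D+3)},\qquad m=\lfloor N^\gamma\rfloor,\qquad n=m^{d+4},\qquad a=\lfloor N^{k-\varepsilon}\rfloor.$$

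Then $s=2^{m^{o(1)}}$ and $n^{D+3}\le N^{\varepsilon/2}$.

Take $M$, $T$ and $H(\mathbf x)$ from Lemma 4.3, and $T'$ from Lemma 3.1. For $\alpha\subseteq T'$, let $C_\alpha(\mathbf x)$ be the truth value of $P'$ at $(H(\mathbf x)\cup\alpha,T\cup T')$. By the two lemmas,

$$\bigwedge_{i=1}^M f_{d,m}(x^i)=\bigvee_{\alpha\subseteq T'}C_\alpha(\mathbf x).$$

There are at most $2^a$ disjuncts. By Lemma 4.4(1), each has a circuit of depth at most $D$ and size at most $s$. For large $N$ we have $s\le2^n$ and

$$M\ge\frac{N^k}{4n}>2KN^{k-\varepsilon}n^{D+2}\ge K(a+1)n^{D+2}.$$

So, by Lemma 4.5, $f_{d,m}$ is a disjunction of at most $4n$ sections.

By Lemma 4.4(2), each section has a $\Sigma_{d+1}$-tree with at most $s^c$ leaves. Each leaf depends on at most $c$ nested subformulas of $P'$, evaluated with $\alpha$ and all arguments but one fixed. These values are monotone in the remaining argument, because $\mathbf x\mapsto H(\mathbf x)$ preserves order. By Lemma 4.4(1) they have circuits of depth at most $D$ and size at most $s$.

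Merging the roots gives a $\Sigma_{d+1}$-tree for $f_{d,m}$ with at most $4ns^c=2^{m^{o(1)}}$ leaves. This contradicts Proposition 4.7. $\square$

*Proof of Corollary 4.2.* The groundings of a candidate have bounded depth, rank at most $d$, $O(N^{k-1})$ reserved atoms and size $2^{N^{o(1)}}$. Apply Theorem 4.1 with $\varepsilon=1/2$. $\square$

### A.4 Proofs about Removing Implications

*Proof of Theorem 5.1.* Let $p_1,\dots,p_s$ be the user predicates, and put

$$\mathit{Tot}=\bigwedge_i\forall\bar x\,(p_i(\bar x)\lor\neg p_i(\bar x)).$$

This nested formula holds at $(H,T)$ iff $H$ and $T$ contain the same user atoms.

Given nested formulas $p_i^*(\bar x)$, define nested formulas $A^+$ and $A^-$ for each subformula $A$ of $F$. For a user atom, let $p_i(\bar x)^+=p_i(\bar x)$ and $p_i(\bar x)^-=p_i^*(\bar x)$. For $\bot$ and built-in atoms, let $A^+=A$ and $A^-=\neg A$. The operation ${}^+$ commutes with $\land,\lor,\forall,\exists$, while ${}^-$ exchanges each of them with its dual. Finally,

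$$(A\to B)^+=(A^-\lor B^+)\land\neg\neg(A\to B),\qquad(A\to B)^-=(A^+\land B^-)\lor\neg(A\to B).$$

Call an interpretation *correct* if it satisfies each ground instance $p_i^*(\bar a)$ exactly when it does not satisfy $p_i(\bar a)$. By induction, a correct interpretation satisfies $A^+$ iff it satisfies $A$, and satisfies $A^-$ iff it does not satisfy $A$.

*Part 1.* Let the $p_i^*$ be reserved predicates. Take the program consisting of $\neg\neg F$, $F^-\to\mathit{Tot}$, and the universal closures of

$$p_i(\bar x)\lor p_i^*(\bar x),\qquad p_i(\bar x)\land p_i^*(\bar x)\to\mathit{Tot},\qquad\mathit{Tot}\to p_i^*(\bar x).$$

The classical models of its grounding are the sets $T\cup\mathcal L_R$ with $T\models F[N]$. For such $T$, and for $H\subseteq T$ and $H'\subseteq\mathcal L_R$, the pair $(H\cup H',T\cup\mathcal L_R)$ is a model in exactly two cases:

- $H=T$ and $H'=\mathcal L_R$;
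- $H\subsetneq T$, $H'=\{p_i^*(\bar a):p_i(\bar a)\notin H\}$ and $(H,T)\models F[N]$.

So, after adding any user program $Q$, the set $T\cup\mathcal L_R$ is an answer set iff $T$ is an answer set of $\{F[N]\}\cup Q$.

*Part 2.* We first allow arbitrary bounds. For numbers $0\le j_1,\dots,j_s\le N^k$, put

$$p_i^*(\bar x)=\exists^{\ge j_i}\bar z\,(\bar z\ne\bar x\land p_i(\bar z)),$$

and form the clause

$$F^-\land\bigwedge_i\exists^{\ge j_i}\bar x\,p_i(\bar x)\ \to\ \mathit{Tot}\lor\bigvee_i\exists^{\ge j_i+1}\bar x\,p_i(\bar x). \tag{3}$$

Built-in functions of $s(k+1)$ variables can enumerate all vectors $(j_1,\dots,j_s)$. Hence the clauses (3) are the instances of a single clause with variables.

Clause (3) can fail only when $H\subsetneq T$ and $H$ contains exactly $j_i$ atoms of each $p_i$. In that case the interpretation is correct, so the clause fails iff $(H,T)\not\models F[N]$. Every $H$ has such a vector of counts. Therefore $\neg\neg F$ together with (3) is equivalent to $F$ in $\mathrm G_3$ over every $[N]$.

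It remains to lower the bounds. Columnsort (Leighton 1985) sorts $n$ items, padded with constants, in four rounds. Each round sorts disjoint groups of $O(n^{2/3})$ items in positions fixed in advance. Applying it recursively a constant number of times, we sort up to $N^k$ truth values in a constant number of rounds, with groups of size $O(N^\varepsilon)$.

Apply this network to the instances of the formula being counted, and index its wires by tuples. The $b$-th largest output of a group is true iff at least $b$ of its inputs are true. So, if a nested formula $W_l$ describes the wires after round $l$, the wires after the next round are described by

$$W_{l+1}(\bar u)=\exists^{\ge b_l(\bar u)}\bar v\,\big(\mathit{link}_l(\bar u,\bar v)\land W_l(\bar v)\big).$$

Here $\mathit{link}_l$ and $b_l=O(N^\varepsilon)$ are built-in, constant inputs are absorbed into $b_l$, and parameters are suppressed. Built-in predicates also connect the inputs and select the output for the required bound. The resulting nested formula has the same value as the original cardinality formula at every $(H,T)$. $\square$

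### A.5 Proofs about the Consequences

*Proof of Proposition 6.1.* Otherwise there are such programs $P$ of size $2^{N^{o(1)}}$ for infinitely many $N$. Let $m=\lfloor N^{1/4}\rfloor$, and let $T$ contain $r$ and all atoms $p(i),q(i)$. Use the first $m^4$ pairs $p(i),q(i)$ as one block of slots, and omit all other atoms from $H$. By strong equivalence, $(H,T)\models P$ iff some slot has value $1$.

Apply Lemma 4.6, with $w=m^{o(1)}$, to the heads and bodies of $P$. Some clause fails at $y$. On input $Z=\emptyset$, the decision trees for its head and body query at most $2(w+2)^3<m$ slots. Choose $i\in R$ that neither tree queries. The clause still fails at $y^{\{i\}}$, although slot $i$ has value $1$. This is a contradiction. $\square$

*Proof of Corollary 6.2.* Every non-classical intermediate logic is contained in $\mathrm G_3$ (Chagrov and Zakharyaschev 1997). Strong equivalence with respect to min-answer sets coincides with equivalence in $\mathrm G_3$ (Osorio et al. 2004, Section 5). Either kind of equivalence would therefore make $F[N]$ a strong conservative extension of $E_d[N]$. For large $N$ this contradicts Corollary 4.2. $\square$

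## References

Ajtai, M. 1983. $\Sigma^1_1$-formulae on finite structures. *Annals of Pure and Applied Logic* 24, 1–48.

Ajtai, M. and Gurevich, Y. 1987. Monotone versus positive. *Journal of the ACM* 34, 1004–1015.

Amireddy, P., Jayasurya, S. and Sarma, J. 2023. Power of decision trees with monotone queries. arXiv:2301.00136.

Berkowitz, S. J. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

Boppana, R. B. 1997. The average sensitivity of bounded-depth circuits. *Information Processing Letters* 63, 257–261.

Cabalar, P. and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. *Theory and Practice of Logic Programming* 7, 745–759.

Cabalar, P., Pearce, D. and Valverde, A. 2005. Reducing propositional theories in equilibrium logic to logic programs. In *EPIA 2005*, LNCS 3808, 4–17.

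Cavalar, B. P. and Oliveira, I. C. 2023. Constant-depth circuits vs. monotone circuits. arXiv:2305.06821.

Chagrov, A. and Zakharyaschev, M. 1997. *Modal Logic*. Oxford University Press.

Eiter, T. and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: propositional case. *Annals of Mathematics and Artificial Intelligence* 15, 289–323.

Ferraris, P. and Lifschitz, V. 2005. Weight constraints as nested expressions. *Theory and Practice of Logic Programming* 5, 45–74.

Harsha, P., Molli, T. and Shankar, A. 2023. Criticality of AC⁰-formulae. In *Computational Complexity Conference 2023*. arXiv:2212.08397.

Håstad, J. 1987. *Computational Limitations of Small-Depth Circuits*. MIT Press.

Leighton, T. 1985. Tight bounds on the complexity of parallel sorting. *IEEE Transactions on Computers* 34, 344–354.

Lifschitz, V., Pearce, D. and Valverde, A. 2001. Strongly equivalent logic programs. *ACM Transactions on Computational Logic* 2, 526–541.

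O'Donnell, R. 2014. *Analysis of Boolean Functions*. Cambridge University Press.

Osorio, M., Navarro, J. A. and Arrazola, J. 2004. Applications of intuitionistic logic in answer set programming. *Theory and Practice of Logic Programming* 4, 325–354. arXiv:cs/0305046.

Osorio, M., Navarro, J. A. and Arrazola, J. 2005. Safe beliefs for propositional theories. *Annals of Pure and Applied Logic* 134, 63–82.

Pearce, D. 1997. A new logical characterisation of stable models and answer sets. In *NMELP 1996*, LNAI 1216, 57–70.

Rossman, B. 2019. Criticality of regular formulas. In *Computational Complexity Conference 2019*.

Santha, M. and Wilson, C. 1993. Limiting negations in constant depth circuits. *SIAM Journal on Computing* 22, 294–302.

Shen, Y. and Zhao, X. 2014. Canonical logic programs are succinctly incomparable with propositional formulas. arXiv:1412.0320.

Zhang, H. and Zhang, Y. 2013. Disjunctive logic programs versus normal logic programs. arXiv:1304.0620.
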